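# The computational price of robustness on a convex set of arrays

Claude

*Autonomous unpublished manuscript*

**Abstract** Given arrays $r^1,\dots,r^K\in\mathbf R^T$ and a location estimator $\theta$, one looks for the convex combination on which $\theta$ is largest. This is trivial for the mean, and Benati and Rizzi proved it APX-hard for the median. We ask whether another robust estimator can avoid the difficulty. Call $\theta$ *$b$-resistant* if it always lies within the range of any $T-b$ of the observations. We construct a $b$-resistant estimator that is maximized by at most $T\,2^{16b^2/T}$ linear programs, which is polynomial for $b=O(\sqrt{T\log T})$. Under the randomized Almost-Exponential Time Hypothesis, no $b$-resistant estimator can be maximized in polynomial time when $b\ge\sqrt T\log^6T$. For every monotone symmetric $b$-resistant estimator, the problem is NP-hard under Turing reductions already when $b\ge T^\varepsilon$. If linear side constraints are allowed and Clique has no randomized fixed-parameter algorithm, the thresholds are exact: of order $\sqrt{T\log T}$ in general, and constant for monotone symmetric estimators.

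**Keywords** Global optimization · Median optimization · Robust statistics · Breakdown point · Computational complexity

## 1 Introduction

Let $r^1,\dots,r^K\in\mathbf R^T$ be the returns of $K$ assets over $T$ periods, and let $z=\sum_j\lambda_jr^j$ be the returns of a portfolio. A location estimator $\theta$ summarizes $z$ by one number, and the weights $\lambda$ are chosen to make $\theta(z)$ as large as possible.

Benati and Rizzi [5] proposed the median for $\theta$, since a single outlier can ruin the mean; models with risk constraints followed in [4]. They proved that maximizing the median is APX-hard. Their motivation, however, applies equally to trimmed means, to the Hodges–Lehmann estimator and to many others. One might even design an estimator specifically to be easy to maximize. So we ask: *how many outliers can an estimator resist, if it has to be maximized over a convex set of arrays in polynomial time?*

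Under the hypotheses below, the answer is $\sqrt T$ up to logarithmic factors. It is far smaller for monotone estimators that ignore the order of the observations. In the table, $b$ is the number of outliers resisted. Hypothesis (H1) is the randomized Almost-Exponential Time Hypothesis, and (H2) is the randomized form of FPT $\ne$ W[1].

| Estimators | Side constraints | Some estimator is polynomial if | None is polynomial if |
|---|---|---|---|
| all | no | $b=O(\sqrt{T\log T})$ | $b\ge\sqrt T\log^6T$, under (H1) |
| all | yes | $b=O(\sqrt{T\log T})$ | $b/\sqrt{T\log T}\to\infty$, under (H2) |
| monotone, symmetric | no | $b=O(1)$ | $b\ge T^\varepsilon$, if P $\ne$ NP; or $b\ge\log^{3+\varepsilon}T$, under (H1) |
| monotone, symmetric | yes | $b=O(1)$ | $b\to\infty$, under (H2) |

We also determine the cost beyond the threshold. For $b=\lceil T^\beta\rceil$ with $1/2<\beta<1$, time $2^{O(T^{2\beta-1})}$ times a polynomial is achievable, and under (H1) the exponent $2\beta-1$ cannot be lowered.

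The earlier hardness results that we know are of three kinds. The first treats one estimator at a time, as in [5] and in Bernholt's study of robust regression and scatter [7]. The second concerns the error rates of high-dimensional mean estimation [13]. The third concerns the number of linear inequalities that can be satisfied together [1,2,3,12], recently also over the simplex [17]. This last kind is the closest to our work. For instance, Guruswami and Raghavendra [12] separate a satisfiable fraction $1-\varepsilon$ from $\frac12+\varepsilon$. To cover all estimators at once we must separate $T-b$ satisfied inequalities from only $b$, with $b$ close to $\sqrt T$. Our algorithm shows that this gap is essentially the widest that can be hard.

Section 2 gives the definitions. Section 3 contains the two main reductions, for symmetric and for arbitrary estimators. Side constraints are added in Sect. 4. The estimator that attains the bounds is built in Sect. 5.

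## 2 Resistant estimators and their optimization problem

As in [5], $z_{1:T}\le\dots\le z_{T:T}$ are the sorted entries of $z\in\mathbf R^T$. We write $R$ for the matrix with columns $r^1,\dots,r^K$, $\Delta$ for the set of convex weights, and $\log$ for the logarithm to base 2.

An *estimator* $\theta$ is any family of functions $\mathbf R^T\to\mathbf R$, one for each $T$. Throughout, $b=b(T)$ is an integer with $1\le b<T/2$, computable in time polynomial in $T$. Assumptions on $b$ and $\theta$ are needed only for large $T$.

**Definition 1** The estimator $\theta$ is *$b$-resistant* if, for every $z$,
$$z_{b+1:T}\le\theta(z)\le z_{T-b:T}.\tag{1}$$

**Definition 2** The estimator $\theta$ is *monotone* if $z\le z'$ implies $\theta(z)\le\theta(z')$. It is *symmetric* if it is invariant under permutations of the entries. It is *equivariant* if $\theta(az+c\mathbf 1)=a\theta(z)+c$ for all $a>0$ and $c\in\mathbf R$.

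*Remark 1* For monotone equivariant estimators, (1) says exactly that $b$ outliers cannot cause breakdown in the sense of [11]. Clearly (1) keeps $\theta$ bounded when $b$ entries are altered. Conversely, if $\theta$ is bounded on the vectors with at most $b$ nonzero entries, then by scaling it vanishes on them. For $c=z_{b+1:T}$ this gives $\theta(z)\ge\theta(\min\{z,c\mathbf 1\})=c$. The upper bound is proved in the same way.

Trimmed and Winsorized means that discard or cap $b$ entries at each end are monotone, symmetric and $b$-resistant. So is the Hodges–Lehmann estimator, with $b=\lfloor T/4\rfloor$.

Our lower bounds concern only the sign of the optimum.

- Problem **P**($\theta$): given a rational matrix $R$, decide whether $\theta(R\lambda)>0$ for some $\lambda\in\Delta$.
- Problem **PS**($\theta$): the same, where $\lambda$ must also satisfy a given system of linear inequalities.

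We shall use two consequences of (1):
$$\begin{aligned}&\text{if at most } b \text{ entries of } z \text{ are nonpositive, then } \theta(z)>0;\\ &\text{if at most } b \text{ entries of } z \text{ are positive, then } \theta(z)\le0.\end{aligned}\tag{2}$$

The two hypotheses refer to bounded-error randomized algorithms.

- **(H1)** For no $\gamma>0$ can 3SAT with $\nu$ clauses be decided in time $O(2^{\nu^{1-\gamma}})$.
- **(H2)** For no function $f$ can $k$-Clique on $n$ vertices be decided in time $f(k)n^{O(1)}$.

Hypothesis (H1) is the randomized version of the Almost-ETH of Manurangsi [15]. The stronger Exponential Time Hypothesis has been refuted (see [15, Sect. 2.1]) and is not used here.

## 3 Hardness results

### 3.1 Symmetric estimators

We show that every monotone symmetric estimator that resists enough outliers behaves like a median somewhere, and that the place can be found efficiently.

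We start from the question whether a graph $G$ on $m=2j+1$ vertices has an independent set of size $j+1$. The textbook reduction maps a 3SAT formula with $\nu$ clauses to a graph with $3\nu$ vertices and target $\nu$. Adding $\nu+1$ isolated vertices gives our question with $m=4\nu+1$.

Let $\Gamma$ be the adjacency matrix of $G$ and $J$ the all-ones matrix. Put
$$Q=(m+1)(I-\Gamma)-J,\qquad W=m+2.$$
The entries of $Q$ lie in $[-W,W]$.

**Lemma 1** *If $G$ has an independent set of size $j+1$, then $\mathrm{med}\{Q\lambda\}\ge1$ for some $\lambda\in\Delta$. Otherwise $\mathrm{med}\{Q\lambda\}\le-1$ for all $\lambda\in\Delta$.*

*Proof* If $\lambda$ is uniform on such a set, then $Q\lambda$ equals 1 on it. For any $\lambda\in\Delta$, the vector $y=(I-\Gamma)\lambda$ satisfies $y_u+y_v\le0$ on each edge $uv$. Its positive entries therefore form an independent set, and $Q\lambda\le-1$ outside this set. □

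*The reduction* Choose $T$ with
$$b\ge m^2\lceil\log T\rceil,\tag{3}$$
and let $H=j\lceil\log T\rceil$. Assign $2j$ coordinates to each of the *levels* $1,\dots,H$, and all other coordinates to level 0. A *state* is a vector whose coordinates of level $h$ are equal to $\pm W^h$. In the initial state, level 0 is positive and all other levels are negative.

A *move* at level $h<H$ takes $j$ negative coordinates of level $h+1$ and $j+1$ positive coordinates of level $h$, and reverses these $m$ signs.

*Example 1* Take $j=1$ and, for illustration, two upper levels. The numbers of negative coordinates at levels 2, 1, 0 can evolve as
$$(2,2,0)\to(2,1,2)\to(2,0,4)\to(1,2,4)\to\dots\to(0,0,12).$$
The upper levels act as a counter. Each further level roughly doubles the number of signs that can be reversed at level 0.

**Lemma 2** *Every sequence of moves from the initial state has length at most $T$. When no further move is possible, at most $b$ coordinates are positive.*

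*Proof* A move increases the number of negative coordinates by one, which proves the first claim.

Give weight $(1+1/j)^h$ to each coordinate of level $h$. Moves preserve the total weight of the negative coordinates. Initially this weight is $2jS$, where
$$S=\sum_{h=1}^H(1+1/j)^h\ge2^{H/j}\ge T.$$
Suppose that no move is possible while level 0 has more than $j$ positive coordinates. Then level 1 has at most $j-1$ negative coordinates, and so at least $j+1$ positive ones. By induction the same holds at every upper level. The negative weight is then at most $T+(j-1)S<2jS$, a contradiction. Hence at most $j+2jH\le b$ coordinates are positive. □

**Theorem 3** *Let $\theta$ be monotone, symmetric and $b$-resistant, and let $\varepsilon>0$.*

(i) *If $b\ge T^\varepsilon$, then* **P**($\theta$) *is NP-hard under deterministic Turing reductions.*

(ii) *If $b\ge\log^{3+\varepsilon}T$ and* (H1) *holds, then* **P**($\theta$) *has no polynomial algorithm.*

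*Proof* Perform moves until none is possible. By (2) and Lemma 2, $\theta$ is positive at the first state and nonpositive at the last. So some move, say at level $h$, leads from a state $x$ with $\theta(x)>0$ to a state $x'$ with $\theta(x')\le0$. We find it by solving at most $T+1$ instances of **P**($\theta$) with one column.

Define a matrix $R$ with $m$ columns. The $m$ rows involved in this move form the matrix $W^hQ$. Every other row $i$ is constant and equal to $x_i$.

If $\mathrm{med}\{Q\lambda\}\ge1$, then $W^hQ\lambda$ has $j+1$ entries that are at least $W^h$, and its other entries are at least $-W^{h+1}$. Thus $R\lambda$ dominates a permutation of $x$, and $\theta(R\lambda)>0$.

If $\mathrm{med}\{Q\lambda\}\le-1$, then $W^hQ\lambda$ has $j+1$ entries that are at most $-W^h$, and its other entries are at most $W^{h+1}$. Thus $R\lambda$ is dominated by a permutation of $x'$, and $\theta(R\lambda)\le0$.

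By Lemma 1, the instance $R$ decides the question on $G$. All numbers have $O(H\log W)$ bits, so the reduction is polynomial in $T$ and $m$.

For (i), $T=\lceil m^{3/\varepsilon}\rceil$ satisfies (3) when $m$ is large. For (ii), take $\log T=\lceil m^{2/(2+\varepsilon)}\rceil$. Then (3) holds, and a polynomial algorithm would decide 3SAT in time $2^{O(\nu^{2/(2+\varepsilon)})}$. □

### 3.2 Arbitrary estimators

We now assume only (2). We need matrices for which either some portfolio is positive in $T-b$ periods, or every portfolio is positive in at most $b$ periods.

The first tool is a random disperser; see [18,19] for the use of dispersers in gap amplification. It is the source of the quantity $b^2/T$.

**Lemma 4** *Let $k,N$ be positive integers with $b^2/T\ge12k\ln N$, and put $t=\lceil6kT\ln T/b\rceil$. Form sets of rows $A_1,\dots,A_N$ by putting each row in each set independently with probability $\rho=b/(2kT)$.*

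(a) *For any $k$ fixed indices, the union of their sets has at most $b$ rows with probability at least $1-e^{-b/6}$.*

(b) *With probability at least $1-1/T$, every set of $\lceil b/2\rceil$ rows is disjoint from $A_v$ for fewer than $t$ indices $v$.*

*Proof* The size of the union in (a) is binomial with mean at most $b/2$, so Chernoff's bound applies. For (b), let $b'=\lceil b/2\rceil$. We have $\rho t\ge3\ln T$ and $\rho b'\ge3\ln N$. The failure probability is therefore at most
$$T^{b'}N^te^{-\rho tb'}\le e^{-\rho tb'/3}\le T^{-b'}.\qquad\square$$

The second tool is the PCP theorem with nearly linear size, in the form recalled in [15, Theorem 6]. We have normalized it by deleting unused variables and taking disjoint copies.

**Theorem 5** (Dinur [10]) *There are constants $\varepsilon_0,d>0$ and a polynomial reduction that maps a 3SAT formula with $\nu$ clauses to a 3SAT formula $\varphi$ with $n$ variables, $\nu\le n\le\nu(\log\nu)^{O(1)}$, each occurring in at most $d$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least $\varepsilon_0n$ clauses of $\varphi$.*

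We turn $\varphi$ into a graph of random partial assignments. This is a variant of Manurangsi's graph [15], subsampled as in [8], and Lemma 6 adapts his birthday argument. The conclusion that we need, Lemma 7, is of the type that [16] derives from a planted clique hypothesis.

Fix a constant $\eta\le\min\{1,\varepsilon_0/(4d)\}$ with $1/\eta$ a positive integer. For an integer $q\ge2$, put
$$s=\frac{\eta n}{2q^3},\qquad D=\frac{8q^3}{\eta}=\frac{4n}{s},\qquad k=\frac{384\,q^5}{\eta^2},\qquad p=\Bigl(1-\frac1q\Bigr)^n\ge e^{-2n/q}.$$
We assume that
$$n\ge Cq^6\ln T,\qquad b^2/T\ge Cq^4n,\tag{4}$$
where the constant $C$ is large in terms of $\eta$. Since $T\ge b^2/T\ge C^2q^{10}\ln T$, this gives
$$2k^2\le T,\qquad (D+1)\ln T\le s/4,\qquad b^2/T\ge\max\{14k^2\ln T,\;36kn/q\}.\tag{5}$$

A *conflict* is either a pair $\{x,\neg x\}$ or the set of the negated literals of a clause. A set of literals is *consistent* if it contains no conflict. A *random label* contains each of the $2n$ literals independently with probability $1/q$. Define $y$ by $(1-1/q)^y=e^{-s}$, so that $0<y\le qs\le\eta n$.

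**Lemma 6** *Let $\varphi$ be unsatisfiable, $L$ a random label, and $X$ a set of literals. If $|X|\le n-y$, then $\Pr[L\subseteq X]\le pe^{-s}$. If $|X|\le n+y$, then $\Pr[L\subseteq X\text{ and }L\text{ is consistent}]\le pe^{-s}$.*

*Proof* We have $\Pr[L\subseteq X]=(1-1/q)^{2n-|X|}$. This proves the first claim, and reduces the second to the case $n-y<|X|\le n+y$.

In that case $X$ contains at least $\eta n$ disjoint conflicts. Otherwise, deleting a maximal family of disjoint conflicts leaves a consistent set of more than $(1-4\eta)n$ literals. Extend it to an assignment. Each falsified clause contains a variable that was not yet set. So fewer than $4\eta dn\le\varepsilon_0n$ clauses are falsified, which is impossible.

Given $L\subseteq X$, the disjoint conflicts lie in $L$ independently, each with probability at least $q^{-3}$. The required probability is thus at most $pe^{s}e^{-\eta n/q^3}=pe^{-s}$. □

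The graph $G$ has $k$ *colors* and $\lceil k/p\rceil$ vertices of each color. Every vertex receives an independent random label. Two vertices are adjacent if the union of their labels is consistent. By (5), the number $N$ of vertices satisfies
$$Np\le2k^2\le T,\qquad\ln N\le3n/q.\tag{6}$$

**Lemma 7** *With probability at least $0.9$, the following holds. If $\varphi$ is satisfiable, then $G$ has a clique with one vertex of each color. If $\varphi$ is unsatisfiable, then every nonempty subgraph of $G$ with at most $T$ vertices has a vertex of degree less than $k/2$.*

*Proof* Suppose that $\varphi$ is satisfiable, and fix a satisfying assignment. A label consists of true literals with probability $p$. Every color has such a label, except with probability $ke^{-k}$. The corresponding vertices form a clique.

Now let $\varphi$ be unsatisfiable. Call a set of $D$ vertices *wide* if the union of their labels has more than $n-y$ literals. By Lemma 6 and a union bound over $X$, the probability that some set of $D$ vertices is not wide is at most
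$$4^n(Npe^{-s})^D\le4^ne^{-sD/2}=(4/e^2)^n.$$

Suppose that all sets of $D$ vertices are wide, and that some subgraph with $h\le T$ vertices has minimum degree at least $k/2$. In a random order of these vertices, each has fewer than $D$ earlier neighbors with probability at most $\alpha=2D/k=\eta/(24q^2)$. Hence there is a sequence $v_1,\dots,v_h$ of distinct vertices in which at least $(1-\alpha)h$ members are adjacent to all vertices of a wide set of $D$ predecessors.

We bound the probability that such a sequence exists. There are at most $N^h$ sequences. There are at most $T^{Dh}$ ways to designate the members and their $D$ predecessors. Fix these choices and reveal the labels in order.

Let $Y$ be the union of the labels of the designated predecessors of $v_i$, and suppose $|Y|>n-y$. For $v_i$ to be adjacent to all of them, its label must be consistent and must avoid the negations of the literals in $Y$. This leaves fewer than $n+y$ literals, so by Lemma 6 the conditional probability is at most $pe^{-s}$.

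The total probability is therefore at most $\sum_{h\ge1}\xi^h$, where, by (5) and (6),
$$\xi=NT^D(pe^{-s})^{1-\alpha}\le T^{D+1}e^{-s}e^{3\alpha n/q}\le e^{s/4-s+s/4}\le T^{-2}.$$
All the failure probabilities are small when $C$ is large. □

*The reduction* Draw a set of rows $A_v$ for each vertex $v$ as in Lemma 4, whose hypothesis holds by (5) and (6). For each row $u$, draw $\ell=\lceil2\log T\rceil$ colors independently and uniformly, and let $S_u$ be the set of colors drawn. A clique $\sigma$ *serves* $u$ if it consists of exactly one vertex of each color in $S_u$.

The matrix $R$ has a zero column and, for each pair $(u,\sigma)$ such that $\sigma$ serves $u$, the column
$$e_u-K\,\mathbf 1_{A(\sigma)},\qquad A(\sigma)=\bigcup_{v\in\sigma}A_v.\tag{7}$$
Here $e_u$ is a unit vector and $K\le TN^\ell+1$ is the number of columns. Thus an asset can gain in only one period, and it loses heavily in a set of periods determined by its clique. By (6), $R$ is built in time $\exp(O(n\ln T/q))$.

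**Lemma 8** *Assume* (4). *With probability at least $0.8$, the following holds. If $\varphi$ is satisfiable, then $R\lambda$ has at least $T-b$ positive entries for some $\lambda\in\Delta$. Otherwise $R\lambda$ has at most $b$ positive entries for every $\lambda\in\Delta$.*

*Proof* Let $\varphi$ be satisfiable and take the clique of Lemma 7. By Lemma 4(a), we may assume that the union $B$ of its sets $A_v$ has at most $b$ rows. Every row is served by a subclique. Give weight $1/T$ to each of these $T$ columns. Then $R\lambda$ equals $1/T$ outside $B$.

Let $\varphi$ be unsatisfiable. A fixed set of $k/2$ colors contains $S_u$ with probability $2^{-\ell}\le T^{-2}$. So, except with probability $2^kT^kT^{-2k}$, every set of $k/2$ colors contains $S_u$ for fewer than $k$ rows $u$. Assume this, together with the conclusions of Lemmas 4(b) and 7. By (5),
$$tk\le7k^2T\ln T/b\le b/2.$$

We first claim that the cliques inside a set $Z$ of fewer than $t$ vertices serve fewer than $b/2$ rows. Since $|Z|\le T$, we can order $Z$ so that each vertex has fewer than $k/2$ later neighbors. A clique is contained in the set formed by its first vertex and the later neighbors of that vertex. This set uses at most $k/2$ colors. Hence each first vertex accounts for fewer than $k$ rows, and the claim follows.

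Suppose that $z=R\lambda$ has more than $b$ positive entries. For each row $u$ with $z_u>0$, let $w_u>0$ be the largest weight of a column $(u,\sigma)$, attained at $\sigma_u$. If $z_{u'}>0$ and $u'\in A(\sigma_u)$, then (7) gives
$$0<z_{u'}\le Kw_{u'}-Kw_u,$$
so that $w_{u'}>w_u$.

Sort the positive rows by decreasing $w_u$. Let $U_1$ be the first $\lceil b/2\rceil$ of them and $U_2$ the last $\lceil b/2\rceil$. These two sets are disjoint. For $u\in U_1$, the set $A(\sigma_u)$ misses $U_2$. By Lemma 4(b), the cliques $\sigma_u$ with $u\in U_1$ all lie in one set of fewer than $t$ vertices. They serve at least $b/2$ rows, contradicting the claim. □

**Theorem 9** *Assume* (H1), *and let $\theta$ be any $b$-resistant estimator.*

(i) *If $b\ge\sqrt T\log^6T$, then* **P**($\theta$) *has no polynomial algorithm.*

(ii) *If $b\ge T^\beta$ with $1/2<\beta<1$, and $0<\gamma<2\beta-1$, then* **P**($\theta$) *cannot be solved in time $2^{T^\gamma}$ times a polynomial in the input size.*

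*Proof* By (2) and Lemma 8, solving **P**($\theta$) on $R$ decides 3SAT with bounded error. It remains to choose $T$ and $q$, recalling that $\nu\le n\le\nu^{1+o(1)}$.

For (i), take $T=\lceil\exp(\nu^{2/15})\rceil$ and $q=\lceil\nu^{1/7}\rceil$. Then
$$q^6\ln T=O(\nu^{104/105}),\qquad q^4n=\nu^{11/7+o(1)},\qquad b^2/T\ge\nu^{8/5}.$$
So (4) holds for large $\nu$. The total running time would be $\exp(\nu^{104/105+o(1)})$, contrary to (H1).

For (ii), fix $\gamma'$ with $\gamma<\gamma'<2\beta-1$, and write $(2\beta-1)/\gamma'=1+c$. Take $T=\lceil\nu^{1/\gamma'}\rceil$ and $q=\lceil\nu^a\rceil$, where $a=\min\{c/5,1/7\}$. Then $b^2/T\ge\nu^{1+c}$, and (4) holds for large $\nu$. The total running time would be $\exp(O(\nu^{\gamma/\gamma'})+\nu^{1-a+o(1)})$, again contrary to (H1). □

*Remark 2* The difficulty does not lie in evaluating $\theta$. Given an optimal portfolio, the two cases of Lemma 8 are told apart by counting its positive entries. So Theorem 9 also applies to algorithms that return only the optimal weights.

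## 4 Side constraints

Benati and Rizzi name side constraints as the next step for their model. When linear ones are allowed, the logarithmic gaps disappear. The next proof checks a clique through short fingerprints of its vertices, an idea taken from [14].

**Theorem 10** *Assume* (H2). *If $\theta$ is $b$-resistant and $b/\sqrt{T\log T}\to\infty$, then* **PS**($\theta$) *has no polynomial algorithm.*

*Proof* We use the multicolored form of Clique, which is equivalent to the usual one [9, Chap. 13]. The vertices $1,\dots,n$ are divided into classes $V_1,\dots,V_\kappa$, and we seek a clique that meets every class.

Let $N$ be the number of edges, $k=\binom\kappa2$ and $T=\lceil n^{1/\kappa}\rceil$. Then $\ln N\le2\kappa\ln T$. If $n$ is large in terms of $\kappa$, then Lemma 4 applies, $t\le T$ and $b\ge30$. When these conditions fail, we use exhaustive search. Draw a set $A_e$ for every edge $e$.

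Let $\mathcal P$ consist of the first $2T^2\lceil\log n\rceil$ primes, and let $P$ be the largest. Introduce nonnegative variables $\mu_e$ for the edges, and $x_{p,\tau}$ for $p\in\mathcal P$ and $\tau\in\mathbf Z_p^\kappa$. Impose $\sum_e\mu_e=k$, and $\sum_\tau x_{p,\tau}=1$ for each $p$. For all $p$, $\tau$ and $i<j$, impose also
$$x_{p,\tau}\le\sum\{\mu_{vw}:\ v\in V_i,\ w\in V_j,\ v\equiv\tau_i,\ w\equiv\tau_j \pmod p\}.\tag{8}$$
With $M=NP^\kappa$, the return in period $u$ is
$$z_u=1-M\sum_{e:\,u\in A_e}\mu_e.$$
The variables have a constant sum, so after rescaling this is an instance of **PS**($\theta$). Since $P=(T\log n)^{O(1)}$, its size is $n^{O(1)}(\log n)^{O(\kappa)}\le f(\kappa)n^{O(1)}$.

If there is a clique, let $\mu$ be the indicator of its edges and let $x$ select its residues. By Lemma 4(a), with high probability $z_u=1$ in all but at most $b$ rows.

Suppose that there is no clique, and take any feasible point. Call $e$ *heavy* if $\mu_e\ge1/M$. We claim that at least $t$ edges are heavy. If not, their endpoints have fewer than $2T^2$ pairwise differences, each with at most $\log n$ prime factors. So these endpoints are distinct modulo some $p\in\mathcal P$. Choose $\tau$ with $x_{p,\tau}\ge P^{-\kappa}$. By (8), for every $i<j$ there is a heavy edge between $V_i$ and $V_j$ with residues $\tau_i,\tau_j$. The residues determine the endpoints, so these edges form a clique, a contradiction.

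A row with $z_u>0$ lies outside $A_e$ for every heavy $e$. By Lemma 4(b), with high probability no feasible point has $\lceil b/2\rceil$ such rows. In view of (2), a polynomial algorithm would contradict (H2). □

**Theorem 11** *Assume* (H2). *If $\theta$ is monotone, symmetric and $b$-resistant, and $b\to\infty$, then* **PS**($\theta$) *has no polynomial algorithm.*

*Proof* Parameterized reductions transform an instance of Clique into equivalent instances $(G,k)$ of Independent Set and $(G',k')$ of Dominating Set [9, Chap. 13]. Let $n\ge2$ bound the number of vertices of both graphs. Take the least $T\ge2n$ with $b\ge\max\{k,k'\}$.

For $s\ge1$, let $j(s)$ be the largest $j$ such that $\theta$ is positive on the vector with $j$ entries $-s$ and $T-j$ entries 1. By (2) and monotonicity, $b\le j(s)<T-b$ and $j(s)$ is nonincreasing. Hence some $s=(2n)^i$ with $0\le i\le T$ satisfies $j(s)=j(2ns)$. Call this value $j$. We find $s$ and $j$ by solving $O(T^2)$ instances with one column.

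If $j\le T/2$, take a variable $\mu_v\in[0,1]$ for each vertex of $G'$. Require each closed neighborhood to have total weight at least 1, and put $c=k'$. If $j>T/2$, take such a variable for each vertex of $G$. Require $\mu_v+\mu_w\ge1$ on each edge, and put $c=|V(G)|-k$.

In both cases, a positive instance has a feasible $\mu$ with at most $c$ nonzero entries. In a negative instance, every feasible $\mu$ has more than $c$ entries that are at least $1/n$, because these entries form a dominating set or a node cover.

Create a row $z_v=1-2ns\mu_v$ for each vertex. Add $j-c$ rows equal to $-s$, and complete to $T$ rows with rows equal to 1. This is possible in both cases because $T\ge2n$ and $b\le j<T-b$. Adding the slack variables $1-\mu_v$ and rescaling gives an instance of **PS**($\theta$).

In a positive instance, some $z$ has at least $T-j$ entries equal to 1 and all entries at least $-2ns$. Then $\theta(z)>0$, since $j=j(2ns)$. In a negative instance, every $z$ has $j+1$ entries at most $-s$ and all entries at most 1. Then $\theta(z)\le0$, since $j=j(s)$. A polynomial algorithm would thus contradict (H2). □

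## 5 An estimator that attains the bounds

The order statistic $z_{b+1:T}$ is monotone, symmetric, equivariant and $b$-resistant. It is maximized by $\binom Tb$ linear programs, one for each set of $b$ discarded rows. This is polynomial for bounded $b$. To go further we give up symmetry, and use a variant of the tribes function of Ben-Or and Linial [6].

**Theorem 12** *For every $1\le b<T/2$ there is an explicit monotone, equivariant, $b$-resistant estimator whose maximum over the portfolios, with or without linear side constraints, is found by solving at most $T\,2^{16b^2/T}$ linear programs of polynomial size.*

*Proof* If $b>T/4$, use $z_{b+1:T}$, since $\binom Tb\le2^T\le2^{16b^2/T}$. Otherwise put
$$g=\Bigl\lfloor\frac T{4b}\Bigr\rfloor\ge\frac T{8b},\qquad j=\Bigl\lceil\frac bg\Bigr\rceil,\qquad a=\Bigl\lceil\frac{b+1}j\Bigr\rceil.$$
Then $b+1\le ja\le b+j\le2b$, and so $2jag\le T$. Form $g$ disjoint *groups* of rows, each divided into $2j$ *blocks* of $a$ rows. Let $\mathcal F$ consist of all unions of $j$ blocks from a single group, and define
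$$\theta^*(z)=\max_{F\in\mathcal F}\ \min_{i\in F}z_i.\tag{9}$$
This estimator is monotone and equivariant.

Every $F$ has more than $b$ rows, so $\theta^*(z)\le z_{T-b:T}$. Some group contains at most $j$ of the $b$ smallest entries of $z$, and therefore has $j$ blocks free of them. Hence $\theta^*(z)\ge z_{b+1:T}$.

Maximizing (9) takes one linear program for each $F$. Since $j\le8b^2/T+1$, their number is at most $g\,4^j\le T\,2^{16b^2/T}$. □

*Remark 3* A small change makes the estimator consistent on clean data. Let $\theta^{**}$ be the larger of $\theta^*$ and the mean of the $T-b$ smallest entries. It is still $b$-resistant. The second term equals $\max_c\{c-\frac1{T-b}\sum_i\max(c-z_i,0)\}$, so it costs one more linear program.

Let $b$ be of order $\sqrt{T\log T}$, and let the entries be independent copies of a variable with finite mean $\mu$. The second term tends to $\mu$ in probability. For each $\varepsilon>0$,
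$$\Pr[\theta^*>\mu+\varepsilon]\le|\mathcal F|\,\Pr[z_1>\mu+\varepsilon]^{b+1}\to0.$$
Thus $\theta^{**}\to\mu$ in probability.

## 6 Future research

Under (H1), replacing the median by another estimator cannot make the model of [5] polynomial while still resisting a fixed fraction of outliers. About $\sqrt T$ outliers can be resisted, but a monotone estimator that does so in polynomial time must depend on the order of the observations, unless P = NP.

Without side constraints two gaps remain. For arbitrary estimators the open range lies between $\sqrt{T\log T}$ and $\sqrt T\log^6T$. For monotone symmetric ones it lies between a constant and $\log^{3+\varepsilon}T$. We also do not know whether (H1) can be replaced by P $\ne$ NP for arbitrary estimators with $b\ge T^{1/2+\varepsilon}$. Finally, resistance limits the effect of outliers without making it small. The least bias that a tractable estimator can have under contamination remains to be determined.

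## References

1. Amaldi, E., Kann, V.: The complexity and approximability of finding maximum feasible subsystems of linear relations. Theor. Comput. Sci. **147**, 181–210 (1995)
2. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theor. Comput. Sci. **209**, 237–260 (1998)
3. Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. Syst. Sci. **54**, 317–331 (1997)
4. Benati, S.: Using medians in portfolio optimization. J. Oper. Res. Soc. **66**, 720–731 (2015)
5. Benati, S., Rizzi, R.: The optimal statistical median of a convex set of arrays. J. Glob. Optim. **44**, 79–97 (2009)
6. Ben-Or, M., Linial, N.: Collective coin flipping, robust voting schemes and minima of Banzhaf values. Proceedings of the 26th FOCS (1985)
7. Bernholt, T.: Robust estimators are hard to compute. Technical Report 52/2005, SFB 475, Universität Dortmund
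8. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., Trevisan, L.: From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. Proceedings of the 58th FOCS (2017)
9. Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Parameterized Algorithms. Springer (2015)
10. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3), Article 12 (2007)
11. Donoho, D.L., Huber, P.J.: The notion of breakdown point. In: A Festschrift for Erich L. Lehmann, pp. 157–184. Wadsworth (1983)
12. Guruswami, V., Raghavendra, P.: Hardness of learning halfspaces with noise. SIAM J. Comput. **39**, 742–765 (2009)
13. Hopkins, S.B., Li, J.: How hard is robust mean estimation? Proceedings of COLT (2019). arXiv:1903.07870
14. Karthik C.S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. J. ACM **66**(5) (2019)
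15. Manurangsi, P.: Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026 (earlier version in STOC 2017)
16. Manurangsi, P., Rubinstein, A., Schramm, T.: The strongish planted clique hypothesis and its consequences. Proceedings of ITCS (2021). arXiv:2011.05555
17. Teh, N., Goldberg, P.W.: Learning lotteries with minimal stakeholder violations from membership queries. arXiv:2610.37828 (2026)
18. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. Proceedings of the 40th FOCS (1999)
19. Zuckerman, D.: On unapproximable versions of NP-complete problems. SIAM J. Comput. **25**, 1293–1304 (1996)
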